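# Rejection sampling from monotone distributions on any partial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rejection sampler needs an upper envelope whose mass exceeds that of the unnormalized target by at most a given ratio $R$. We ask how many queries it takes to build one when the target is monotone on an arbitrary finite partial order. We show that one explicit linear program gives the answer for deterministic algorithms, and another for randomized algorithms, up to an arbitrarily small slack in $R$ and a factor that does not depend on the order. Adaptive queries are unnecessary in both cases. Randomness is worth exactly a square root of the ratio: a randomized algorithm with ratio $R$ can be derandomized with constant overhead at every ratio above $R^2$, whereas at every ratio below $R^2$ the overhead can be exponential. On the Boolean cube $\{0,1\}^d$, we find that the deterministic complexity at ratio $2$ is $2^d\exp(-(c+o(1))\,d^{1/3}\log^{2/3}d)$, where $c=(3\log^2 2/32)^{1/3}$.

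## 1 Introduction

Rejection sampling turns an upper bound on an unnormalized density into exact samples, at a cost per sample equal to the ratio of the two masses. The difficulty lies in finding the upper bound. Envelopes have been designed for many families, including multivariate densities that are monotone on each orthant (Devroye, 1997), and minimax guarantees are available under smoothness assumptions (Achdou et al., 2019). Chewi, Gerber, Lu, Le Gouic and Rigollet (2021) defined the *rejection sampling complexity* of a class as the number of queries that a deterministic algorithm needs to build an envelope of ratio $2$.

Two of their classes consist of all monotone distributions on a partial order with $N$ elements, and the two behave very differently. The complexity is $\Theta(\log N)$ on a chain, but $\Theta(N)$ on a binary tree in which each vertex is only required to outweigh each child. Each bound has its own proof. The authors also suggest that the constant $2$ is immaterial, and they expect that randomized algorithms are not significantly better.

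In this work we ask what feature of the order determines the complexity. The answer is the cost of a transport problem. Every element sends a unit of mass downward through a set of hubs, and no element may receive more than $R$ units. A randomized algorithm pays only for collecting the mass at the hubs, while a deterministic algorithm also pays for spreading it out again. Both costs are linear programs, and we round them with a loss that is independent of the order and of its size. Comparing the programs shows exactly how much randomness helps. In particular, there are orders on which either allowing randomness or replacing the ratio $2$ by $3$ lowers the complexity from $\Theta(N)$ to $\Theta(\log N)$.

As an application we treat the Boolean cube. Monotone distributions on the cube have been studied from the viewpoint of learning from samples (Rubinfeld and Vasilyan, 2020), but we know of no earlier bound on their rejection sampling complexity. We show that it is barely sublinear, and we determine the leading constant in the exponent of the saving, with and without randomness.

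## 2 Background on envelopes and their complexity

### 2.1 The query model

Let $(\mathcal X,\preceq)$ be a partial order with $N$ elements. Write ${\downarrow}x=\{y:y\preceq x\}$ and ${\uparrow}x=\{y:y\succeq x\}$, and extend this notation to sets by taking unions. A *downset* is a possibly empty set $D$ with ${\downarrow}D=D$. For a function $\mu$ and a matrix $\pi$, we write $\mu(T)=\sum_{y\in T}\mu(y)$ and $\pi(x,T)=\sum_{y\in T}\pi(x,y)$. Logarithms are natural unless a base is shown.

A *target* is a nonzero function $\tilde p:\mathcal X\to[0,\infty)$ that is *monotone*, meaning that $\tilde p(y)\ge\tilde p(x)$ whenever $y\preceq x$. A deterministic algorithm knows the order and queries values of $\tilde p$ adaptively. On every target it must output an envelope $\tilde q\ge\tilde p$. Its *ratio* is $\tilde q(\mathcal X)/\tilde p(\mathcal X)$, the mean number of proposals that rejection sampling then uses per exact sample. A randomized algorithm is a random choice of deterministic algorithm, so its output is an envelope on every run.

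**Definition 1.** For $R\ge1$, let $\mathrm{Det}(R)$ be the least worst-case number of queries of a deterministic algorithm whose ratio is at most $R$ on every target. Let $\mathrm{Rand}(R)$ be the infimum of the worst-case expected number of queries over randomized algorithms whose expected ratio is at most $R$ on every target.

The complexity of Chewi et al. (2021) is $\mathrm{Det}(2)$. Clearly $\mathrm{Rand}(R)\le\mathrm{Det}(R)\le N$.

### 2.2 The envelope of a query set

For a set $Q\subseteq\mathcal X$ and a downset $D$, define
$$
\overline p_Q(x)=\min_{y\in Q\cap{\downarrow}x}\tilde p(y),\qquad \operatorname{cl}_Q(D)=\{x: Q\cap{\downarrow}x\subseteq D\},
$$
with $\min\emptyset=\infty$. The set $\operatorname{cl}_Q(D)$ is the largest downset that agrees with $D$ on $Q$. It contains $D$ and increases with $D$.

**Lemma 2.** The function $\overline p_Q$ is an envelope of $\tilde p$. Moreover:

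1. An algorithm that queries the set $Q$ on the target $\tilde p$ outputs some $\tilde q\ge\overline p_Q$.
2. If a fixed or random set $Q$ satisfies $\mathbb E|\operatorname{cl}_Q(D)|\le R|D|$ for every downset $D$, then $\mathbb E\,\overline p_Q(\mathcal X)\le R\,\tilde p(\mathcal X)$ for every target.

The proof is in Appendix A. All of our algorithms choose $Q$ without looking at the target, query it, and output $\overline p_Q$. We call such algorithms *nonadaptive*.

## 3 Results for partially ordered alphabets

Table 1 summarizes the results. The proofs are in Appendices B and C.

**Table 1.** Complexity at a fixed ratio $R>1$. The first row holds up to constant factors and an arbitrarily small slack in $R$. The function $\Lambda$ is defined in Section 4.

| Order | $\mathrm{Det}(R)$ | $\mathrm{Rand}(R)$ | Result |
|---|---|---|---|
| arbitrary | $\kappa_2(R)$ | $\kappa_1(R)$ | Theorems 4, 7 |
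| grid $[M]^d$, $d$ fixed | $\Theta(\log^dM)$ | $\Theta(\log^dM)$ | Corollary 5 |
| complete binary tree | $\Theta(N)$ | $\Theta(N)$ | Corollary 5 |
| layered, with growth $R$ | $\Theta(N)$ | $\Theta(\log N)$ | Theorem 9 |
| cube $\{0,1\}^d$ | $Ne^{-(1+o(1))\Lambda(\sqrt R)}$ | $Ne^{-(1+o(1))\Lambda(R)}$ | Theorem 10 |

### 3.1 Randomized algorithms

Call a nonnegative matrix $\pi$ on $\mathcal X\times\mathcal X$ a *descent* if $\pi(x,y)=0$ unless $y\preceq x$. We think of $\pi(x,y)$ as mass sent from $x$ to the hub $y$, and we always write
$$
\nu(y)=\sum_x\pi(x,y)
$$
for the load of $y$.

**Definition 3.** The *one-step cost* $\kappa_1(R)$ is the minimum of $\mu(\mathcal X)$ over functions $\mu$ and descents $\pi$ such that, for all $x,y$,
$$
\pi(x,\mathcal X)=1,\qquad \pi(x,y)\le\mu(y),\qquad \nu(y)\le R.
$$

As in the usual relaxation of facility location, $\mu(y)$ is the extent to which the hub $y$ is open.

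**Theorem 4.** For every finite partial order, $R\ge1$ and $\varepsilon\in(0,1]$,
$$
\kappa_1(R)\le\mathrm{Rand}(R),\qquad \mathrm{Rand}((1+\varepsilon)R)\le4\log(4R/\varepsilon)\,\kappa_1(R).
$$
The upper bound is attained by the nonadaptive Algorithm 1.

> **Algorithm 1.** Choose a random query set.
>
> 1. Take an optimal pair $(\mu,\pi)$ for $\kappa_1(R)$, and set $k=4\log(4R/\varepsilon)$.
> 2. Put each $y$ in $Q$ independently with probability $\min\{1,k\mu(y)\}$.

This is randomized rounding (Raghavan and Thompson, 1987), for which a union bound would call for $k\asymp\log N$. A constant suffices because an element that misses its own hubs falls back on lower ones. The probability of a long fall decays faster than its cost grows.

The theorem confirms that randomness does not help on the two orders considered by Chewi et al. (2021).

**Corollary 5.** Every order satisfies $\mathrm{Rand}(R)\ge R^{-1}\sum_x1/|{\downarrow}x|$. For fixed $R>1$ and $d$, both complexities are $\Theta(\log^dM)$ on the grid $[M]^d$ with the coordinatewise order. Both are $\Theta(N)$ on the complete binary tree whose root is the least element.

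### 3.2 Deterministic algorithms

A deterministic algorithm must also certify that the target is not much lighter than its envelope. This adds a second step to the transport problem.

**Definition 6.** The *two-step cost* $\kappa_2(R)$ is the minimum of $\mu(\mathcal X)$ over functions $\mu$ and descents $\pi,\sigma$ such that, for all $x,y,z$,
$$
\pi(x,\mathcal X)=1,\qquad \sigma(y,\mathcal X)=\nu(y),\qquad \sum_{y'}\sigma(y',z)\le R,
$$
$$
\pi(x,y)\le\mu(y),\qquad \sigma(y,z)\le R\mu(y).
$$

For example, on the chain with $R=2$, open a hub at each power of two $h$. It collects the mass of $[h,2h)$ and spreads it evenly over $(h/2,h]$. This recovers the dyadic queries of Chewi et al. (2021), which are akin to the geometric histograms of Birgé (1987).

**Theorem 7.** For every finite partial order, $R\ge1$ and $\varepsilon\in(0,1]$,
$$
\tfrac12\kappa_2(R)\le\mathrm{Det}(R),\qquad \mathrm{Det}((1+\varepsilon)R)\le(24R/\varepsilon)^{16/\varepsilon}\,\kappa_2(R).
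$$
The upper bound is attained by querying one fixed set.

One set must now serve all downsets at once, and independent rounding with a constant oversampling factor fails to do so. Already on the chain it leaves some long gaps. Algorithm 2 repairs such defects by moving the affected elements to denser samples. Every outcome has the required ratio on every target. Randomness serves only to show that some outcome is small.

> **Algorithm 2.** Choose one query set for all targets.
>
> 1. Take an optimal triple $(\mu,\pi,\sigma)$ for $\kappa_2(R)$. Set $L=\lceil3/\varepsilon\rceil$, $r=(1+1/L)R$, $B=4(L+2)R$, and $u_i=B^i/N$ for $i\ge0$.
> 2. Independently for all $i$ and $y$, put $y$ in $\Pi_i$ with probability $\alpha_i(y)=\min\{1,u_i(1+\nu(y))\}$.
> 3. Set $U_i=\mathcal X$ for $0\le i<L$, and $U_i=\emptyset$ for $i\ge L$.
> 4. A *violation* is an index $i\ge0$ together with a downset $D\subseteq U_i$ such that
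> $$|\operatorname{cl}_{\Pi_i}(D)\cap(U_i\setminus U_{i+L})|>r\,|D\setminus U_{i+L+1}|.\tag{1}$$
> While a violation exists, choose one by a fixed rule and *repair* it, by adding $\operatorname{cl}_{\Pi_i}(D)\cap U_i$ to each of $U_{i+1},\dots,U_{i+L}$.
> 5. Output $Q=\bigcup_i(\Pi_i\cap U_i)$.

**Remark.** $\mathrm{Det}(R)$ is also the deterministic query complexity of computing a number $\widehat Z$ with $\tilde p(\mathcal X)\le\widehat Z\le R\,\tilde p(\mathcal X)$. An envelope supplies such a number. Conversely, the proof of Lemma 2 shows that any such algorithm has $\widehat Z\ge\overline p_Q(\mathcal X)$. Thus Theorem 7 also describes the cost of summing a monotone function to a given relative error.

### 3.3 The value of randomness

Taking a one-step solution twice gives, after a truncation, a two-step solution with nearly the squared ratio. The following orders show that this loss cannot be avoided.

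**Definition 8.** For $R>1$, let $b_1=\lceil2/(R-1)\rceil$, $b_0=\lceil b_1/(R-1)\rceil$, and $b_{j+1}=\lfloor Rb_j\rfloor$ for $j\ge1$. The *layered order with growth $R$* consists of disjoint antichains $A_0,\dots,A_J$ with $|A_j|=b_j$, where all of $A_i$ lies below all of $A_j$ whenever $i<j$.

**Theorem 9.** Fix $R>1$.

1. For every $R'>R^2$ there is a constant $C=C(R,R')$ such that $\mathrm{Det}(R')\le C\,\mathrm{Rand}(R)$ on every finite partial order.
2. On the layered orders with growth $R$, as $J\to\infty$, we have $\mathrm{Rand}(R)=\Theta(\log N)$, but $\mathrm{Det}(R')=\Theta(N)$ for every fixed $R'\in[1,R^2)$.

For instance, growth $3/2$ gives $\mathrm{Det}(2)=\Theta(N)$, while $\mathrm{Det}(3)$ and $\mathrm{Rand}(2)$ are both $\Theta(\log N)$.

## 4 Application to the Boolean cube

Identify $\{0,1\}^d$ with the subsets of $[d]$ ordered by inclusion, and put
$$
\Lambda(R)=\Bigl(\frac{3d}{8}\Bigr)^{1/3}(\log R\,\log d)^{2/3}.
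$$

**Theorem 10.** Fix $R>1$. On the Boolean cube, as $d\to\infty$,
$$
\mathrm{Rand}(R)=2^de^{-(1+o(1))\Lambda(R)},\qquad \mathrm{Det}(R)=2^de^{-(1+o(1))\Lambda(\sqrt R)}.
$$

The square root of Theorem 9 is therefore exact on the cube as well. At ratio $2$, the coefficient of $d^{1/3}\log^{2/3}d$ is about $0.356$ for deterministic algorithms and about $0.565$ for randomized ones.

The exponent comes from a competition between levels. Level $d/2-t$ has roughly $2^de^{-2t^2/d}$ elements. Moving its mass down by $k$ levels creates a load of roughly $e^{4kt/d}$, so we can afford $k\approx d\log R/(4t)$. This saves a factor of about $\binom{d/2}{k}$ in queries. Levels near the middle allow a large saving, and levels far from it are small to begin with. The most expensive ones lie at $t\asymp d^{2/3}\log^{1/3}d$.

## 5 Conclusion and outlook

The rejection sampling complexity of monotone distributions is governed by a downward transport problem, with one step for randomized algorithms and two for deterministic ones. Up to constant factors and a small slack in the ratio, the queries can be chosen in advance, and randomness can be traded for a squaring of the ratio.

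Our bounds concern queries rather than running time. The constant in Theorem 7 is exponential in $1/\varepsilon$, and we do not know whether a polynomial is possible. The boundary case $R'=R^2$ of Theorem 9 also remains open. Finally, it would be interesting to find similar programs for classes such as log-concave distributions, where the best known envelopes use adaptive queries.

## Appendix A. Guarantee for the envelope of a query set

*Proof of Lemma 2.* Monotonicity gives $\overline p_Q\ge\tilde p$, with equality on $Q$. For $M\ge\max\tilde p$, the function $\min\{\overline p_Q,M\}$ is a target that agrees with $\tilde p$ on $Q$. The algorithm has the same output on both targets, so $\tilde q\ge\min\{\overline p_Q,M\}$. Letting $M\to\infty$ proves the first claim.

For the second claim, note that $\{\overline p_Q>t\}=\operatorname{cl}_Q(\{\tilde p>t\})$. Hence
$$
\mathbb E\,\overline p_Q(\mathcal X)=\int_0^\infty\mathbb E|\operatorname{cl}_Q(\{\tilde p>t\})|\,dt\le R\int_0^\infty|\{\tilde p>t\}|\,dt=R\,\tilde p(\mathcal X).\qquad\blacksquare
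$$

## Appendix B. Proofs of the complexity bounds

We first collect the tools for the lower bounds. The two general ones use the following form of the separating hyperplane theorem.

**(S)** Let $K\subseteq\mathbb R^{\mathcal X}$ be compact and convex. If for every strictly positive $f$ there is $v\in K$ with $\langle f,v\rangle\ge0$, then $K$ contains a nonnegative vector.

Otherwise, strict separation from the nonnegative orthant gives $f\ge0$ with $\max_{v\in K}\langle f,v\rangle<0$. By compactness we can perturb $f$ to be strictly positive, a contradiction.

To each strictly positive $f$ we associate the target
$$
\tilde p(x)=\min_{y\preceq x}f(y)=f(a(x)),\tag{2}
$$
where $a(x)\preceq x$ is a fixed minimizer. Note that $0<\tilde p\le f$. Suppose an algorithm queries $Q$ on this target and outputs a finite envelope. By Lemma 2, $\overline p_Q$ is finite, so for each $x$ we can choose $b_Q(x)\in Q\cap{\downarrow}x$ with
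$$
\overline p_Q(x)=\tilde p(b_Q(x))=f(a(b_Q(x))).\tag{3}
$$

For specific orders we use the standard fooling argument. Suppose a deterministic algorithm of ratio $R'$ queries $Q$ on the target $\mathbf 1_D$. If $D_-$ and $D_+$ are nonempty downsets that agree with $D$ on $Q$, then the output is the same on all three indicators, so
$$
|D_+|\le\tilde q(\mathcal X)\le R'|D_-|.\tag{4}
$$

### B.1 Randomized algorithms (Theorem 4)

#### B.1.1 Upper bound

Algorithm 1 has $\mathbb E|Q|\le k\kappa_1(R)$, and $k\ge4$. Fix a downset $D$. By Lemma 2, it suffices to prove that $\mathbb E|\operatorname{cl}_Q(D)|\le(R+\varepsilon)|D|$.

Let $s(x)=\mu({\downarrow}x\setminus D)$. Let $W$ be the set of $x$ such that $\mu(y)<1/k$ for all $y\in{\downarrow}x\setminus D$. An element $x$ lies in $\operatorname{cl}_Q(D)$ exactly when $Q$ misses ${\downarrow}x\setminus D$. This has probability zero if $x\notin W$, and at most $e^{-ks(x)}$ if $x\in W$. The constraints of Definition 3 give
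$$
\pi(x,D)\ge1-s(x),\qquad \sum_x\pi(x,T)\le R|T|\quad\text{for all }T\subseteq\mathcal X.\tag{5}
$$

For $j\ge2$, put $F_j=\{x\in W:s(x)\le j/4\}$, which contains $D$. By (5), $|F_2|\le2R|D|$. We claim that $|F_{j+1}|\le2R|F_j|$.

Take $x\in F_{j+1}$, and list ${\downarrow}x\setminus D$ as $y_1,\dots,y_m$ along a linear extension of the order. Each $y_l$ lies in $W$ and satisfies $s(y_l)\le\mu(y_1)+\dots+\mu(y_l)$. Hence ${\downarrow}x\setminus F_j$ is contained in the final segment of the list on which these partial sums exceed $j/4$. Each term is less than $1/k$, so this segment, if nonempty, has $\mu$-mass at most
$$
s(x)-j/4+1/k\le1/2.
$$
Therefore $\pi(x,F_j)\ge1/2$. Summing over $x\in F_{j+1}$ and using (5) proves the claim.

It follows that $|F_{j+1}|\le(2R)^j|D|$. Since $e^{-ks}\le1-s$ for $s\in[0,1/2]$, and $2Re^{-k/4}=\varepsilon/2$,
$$
\mathbb E|\operatorname{cl}_Q(D)|\le\sum_{x\in F_2}\pi(x,D)+\sum_{j\ge2}e^{-kj/4}|F_{j+1}|\le\Bigl(R+\sum_{j\ge2}(\varepsilon/2)^j\Bigr)|D|\le(R+\varepsilon)|D|.\qquad\blacksquare
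$$

#### B.1.2 Lower bound

Suppose an algorithm has expected ratio at most $R$ and makes at most $n$ queries in expectation. Consider the pairs $(\mu,\pi)$ with $\mu(\mathcal X)\le n$ that satisfy all constraints of Definition 3 except possibly $\nu\le R$. The vectors $R\mathbf 1-\nu$ arising from them form a compact convex set $K$.

Given a strictly positive $f$, run the algorithm on the target (2), and let $Q$ be its random query set. Define
$$
\pi(x,y)=\mathbb P\bigl(a(b_Q(x))=y\bigr),\qquad \mu(y)=\mathbb P\bigl(y\in a(Q)\bigr).
$$
Then $\pi$ is a descent with unit row sums, $\pi(x,y)\le\mu(y)$, and $\mu(\mathcal X)\le\mathbb E|Q|\le n$. By (3) and Lemma 2,
$$
\langle f,\nu\rangle=\mathbb E\,\overline p_Q(\mathcal X)\le R\,\tilde p(\mathcal X)\le R\,f(\mathcal X).
$$
By (S), some admissible pair has $\nu\le R$. Hence $\kappa_1(R)\le n$. $\blacksquare$

#### B.1.3 Proof of Corollary 5

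Let $(\mu,\pi)$ be optimal for $\kappa_1(R)$. The Cauchy–Schwarz inequality gives
$$
\sum_x\frac1{|{\downarrow}x|}\le\sum_{x,y}\pi(x,y)^2\le\sum_y\mu(y)\nu(y)\le R\,\kappa_1(R),
$$
which proves the first claim. On the grid, the left side is at least $\log^dM$.

For the matching upper bound, let $\rho=R^{1/d}$ and $Q_1=\{\lceil\rho^i\rceil:i\ge0\}\cap[M]$. On the chain $[M]$ we have $|\operatorname{cl}_{Q_1}([m])|\le\rho m$ for all $0\le m\le M$. By Lemma 2, rounding one coordinate of the argument down to $Q_1$ multiplies the sum of a monotone function by at most $\rho$. It also preserves monotonicity. Hence $Q_1^d$ has ratio at most $R$.

For the tree, split the mass sent from a set $T$ according to whether it lands in a set $D$. This gives, on any order,
$$
|T|\le R|D|+\kappa_1(R)\max_{y\notin D}|T\cap{\uparrow}y|.\tag{6}
$$
Let $T$ be the whole tree, and let $D$ omit the last $h=\lceil\log_2(2R)\rceil$ levels. Then $R|D|\le N/2$ and the maximum is less than $2^h$. Thus $\kappa_1(R)\ge N/2^{h+1}$. $\blacksquare$

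### B.2 Deterministic algorithms (Theorem 7)

#### B.2.1 Upper bound

We analyze Algorithm 2, writing $\kappa=\kappa_2(R)\ge1$. Since $\sigma$ keeps the load of a downset $U$ inside $U$, we have
$$
\nu(U)\le R|U|\quad\text{for every downset }U.\tag{7}
$$

**Step 1: the algorithm stops, and every outcome has the required ratio.** A repair adds a downset contained in $U_i$ to the next $L$ sets. So $U_0\supseteq U_1\supseteq\cdots$ is always a nested sequence of downsets.

If $u_i\ge1$, then $\Pi_i=\mathcal X$ and $\operatorname{cl}_{\Pi_i}(D)=D$, so (1) is impossible. Thus only finitely many indices are ever repaired, and each repair at index $i$ strictly enlarges $U_{i+L}$. The algorithm therefore stops, and $U_j=\emptyset$ for all $j$ beyond a deterministic bound. From now on, $U_j$ denotes the final set unless we say otherwise.

Let $D$ be any downset. Since $U_i$ is a downset and $\Pi_i\cap U_i\subseteq Q$, we have $\operatorname{cl}_Q(D)\cap U_i\subseteq\operatorname{cl}_{\Pi_i}(D\cap U_i)$. The pair $(i,D\cap U_i)$ is not a violation, so
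$$
|\operatorname{cl}_Q(D)\cap(U_i\setminus U_{i+L})|\le r\,|D\cap(U_i\setminus U_{i+L+1})|.
$$
Because $U_{L-1}=\mathcal X$, each element lies in exactly $L$ of the sets $U_i\setminus U_{i+L}$. It lies in at most $L+1$ of the sets $U_i\setminus U_{i+L+1}$. Summing over $i\ge0$ gives
$$
|\operatorname{cl}_Q(D)|\le(1+1/L)^2R\,|D|\le(1+\varepsilon)R\,|D|.
$$
By Lemma 2, it remains only to bound $\mathbb E|Q|$.

**Step 2: the coins can be revealed as they are needed.** At any moment, the violations at index $i$ and their repairs depend on $\Pi_i$ only through its intersection with the current $U_i$, because that set is a downset. We may therefore toss the coin for the event $y\in\Pi_i$ at the moment when $y$ enters $U_i$, breaking ties in a fixed order. Each such coin is independent of everything revealed earlier.

Fix $i$, and write $\xi(y)=\mathbf 1\{y\in\Pi_i\}/\alpha_i(y)$. This variable has mean $1$ and variance $v(y)=1/\alpha_i(y)-1$. For a deterministic function $g$, adding the terms $g(y)(\xi(y)-1)$ in the order in which the points enter $U_i$ produces a martingale with at most $N$ steps. Hence
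$$
\mathbb E\sum_{y\in U_i}g(y)(\xi(y)-1)=0,\qquad
\mathbb E\Bigl(\sum_{y\in U_i}g(y)(\xi(y)-1)\Bigr)^2=\mathbb E\sum_{y\in U_i}g(y)^2v(y).\tag{8}
$$
Taking $g=\alpha_i$ and using (7), we get $\mathbb E|\Pi_i\cap U_i|\le(1+R)u_i\,\mathbb E|U_i|$. Thus
$$
\mathbb E|Q|\le2RS,\qquad\text{where } S=\sum_{i\ge0}u_i\,\mathbb E|U_i|<\infty.\tag{9}
$$

**Step 3: each sample works up to an additive error.** Put
$$
\theta=\tfrac14B^{-2L-2},\qquad H_i=\{y:\mu(y)>\theta u_i\nu(y)\}.
$$
The set $H_i$ is deterministic. We claim that there is a random variable $e_i\ge0$ such that, simultaneously for all downsets $D\subseteq U_i$,
$$
|\operatorname{cl}_{\Pi_i}(D)\cap U_i|\le R|D|+e_i,\qquad\text{and}\qquad \mathbb Ee_i\le\nu(H_i)+2R\sqrt\theta\;\mathbb E|U_i|.\tag{10}
$$

Write $U=U_i$ and $H=H_i$, and define
$$
\zeta(y)=(\xi(y)-1)\,\mathbf 1\{y\in U\setminus H\},\qquad \hat\nu(T)=\sum_{y\in T\setminus H}\xi(y)\nu(y).
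$$
Let $G=\operatorname{cl}_{\Pi_i}(D)\cap U$. This downset agrees with $D$ on $\Pi_i$, so $\hat\nu(G)=\hat\nu(D)$.

For $x\in G$, the row $\pi(x,\cdot)$ is supported in $G\subseteq U$, and therefore
$$
\sum_{y\in G\setminus H}\pi(x,y)\xi(y)=1-\pi(x,H)+(\pi\zeta)(x).
$$
Summing over $x\in G$ gives
$$
\hat\nu(G)\ge|G|-\nu(H)-\sqrt{|U|}\,\|\pi\zeta\|_2.
$$
For $y\in D$ we have $\nu(y)=\sigma(y,D)$, and therefore
$$
\hat\nu(D)\le\sum_{z\in D}\sum_{y\in U\setminus H}\xi(y)\sigma(y,z)\le\sum_{z\in D}\bigl(R+(\sigma^{\mathsf T}\zeta)(z)\bigr)\le R|D|+\sqrt{|U|}\,\|\sigma^{\mathsf T}\zeta\|_2.
$$
This proves the first part of (10) with
$$
e_i=\nu(H)+\sqrt{|U|}\,\bigl(\|\pi\zeta\|_2+\|\sigma^{\mathsf T}\zeta\|_2\bigr).
$$

For $y\notin H$ we have $\mu(y)v(y)\le\theta$, since either $v(y)=0$ or $v(y)\le1/(u_i(1+\nu(y)))$. Definition 6 also gives
$$
\sum_x\pi(x,y)^2\le\mu(y)\nu(y),\qquad \sum_z\sigma(y,z)^2\le R\,\mu(y)\nu(y).
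$$
Applying (8) to each coordinate of $\pi\zeta$ and $\sigma^{\mathsf T}\zeta$, and then using (7), we obtain
$$
\mathbb E\|\pi\zeta\|_2^2\le\theta R\,\mathbb E|U|,\qquad \mathbb E\|\sigma^{\mathsf T}\zeta\|_2^2\le\theta R^2\,\mathbb E|U|.
$$
The second part of (10) now follows from the Cauchy–Schwarz inequality.

**Step 4: few elements are moved.** Let $D_i$ be the union of the downsets used in repairs at index $i$. Let $G_i$ be the set of points that enter $U_{i+L}$ during those repairs. Then $D_i\subseteq U_i$ is a downset, and $G_i\subseteq\operatorname{cl}_{\Pi_i}(D_i)\cap U_i$.

The left side of (1) counts the points that enter $U_{i+L}$ in one repair, and $U_{i+L+1}$ only grows with time. Summing (1) over the repairs at index $i$ therefore gives $|G_i|\ge r\,|D_i\setminus U_{i+L+1}|$. Together with (10), this yields
$$
|G_i|\le R|D_i|+e_i\le\frac{L}{L+1}|G_i|+R\,|U_{i+L+1}|+e_i,
$$
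so $|G_i|\le(L+1)(R\,|U_{i+L+1}|+e_i)$.

The set $U_{i+L}$ starts empty. A point of $U_{i+L}\setminus G_i$ entered it during a repair at an index larger than $i$, so it also lies in $U_{i+L+1}$. Since $(L+1)R+1\le B/4$, we conclude that
$$
|U_{i+L}|\le\frac B4\,|U_{i+L+1}|+(L+1)e_i.\tag{11}
$$

**Step 5: summation.** The $u_i$ grow geometrically with ratio $B\ge2$, so
$$
\sum_iu_i\,\nu(H_i)=\sum_y\ \sum_{i:\;u_i\nu(y)<\mu(y)/\theta}u_i\nu(y)\le\frac{2\kappa}\theta.
$$
The terms of $S$ with $i<L$ sum to at most $B^L$. For the others, multiply (11) by $u_{i+L}=B^Lu_i$, take expectations, and sum over $i\ge0$. By (10),
$$
S\le B^L+\frac S4+(L+1)B^L\Bigl(\frac{2\kappa}\theta+2R\sqrt\theta\,S\Bigr).
$$
Our choice of $\theta$ gives $(L+1)B^L\cdot2R\sqrt\theta=(L+1)R/B\le1/4$. Rearranging,
$$
S\le2B^L+\frac{4(L+1)B^L\kappa}{\theta}\le6B^{3L+3}\kappa.
$$
Since $B\ge12R$, (9) gives $\mathbb E|Q|\le B^{3L+4}\kappa$. Finally, $B\le24R/\varepsilon$ and $3L+4\le16/\varepsilon$. Any outcome with $|Q|\le\mathbb E|Q|$ is the required fixed set. $\blacksquare$

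#### B.2.2 Lower bound

Let $n=\mathrm{Det}(R)$. Consider the triples $(\mu,\pi,\sigma)$ with $\mu(\mathcal X)\le2n$ that satisfy all constraints of Definition 6 except possibly $\sigma(y,\mathcal X)=\nu(y)$. The vectors $v(y)=\sigma(y,\mathcal X)-\nu(y)$ arising from them form a compact convex set $K$. It suffices to find a nonnegative vector in $K$, because we can then scale down the rows of $\sigma$ to obtain equality.

Given a strictly positive $f$, run an optimal algorithm on the target (2), and let $Q$ be its query set. Define
$$
\underline p_Q(z)=\max_{y\in Q\cap{\uparrow}z}\tilde p(y),
$$
with $\max\emptyset=0$, and let $c(z)$ be a maximizer when one exists. The function $\underline p_Q$ is monotone and agrees with $\tilde p$ on $Q$. It is nonzero because $Q\ne\emptyset$ and $\tilde p>0$. It is therefore a target on which the algorithm gives the same output $\tilde q$, and
$$
\overline p_Q(\mathcal X)\le\tilde q(\mathcal X)\le R\,\underline p_Q(\mathcal X).
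$$

Set $\pi(x,a(b_Q(x)))=1$ for every $x$, and $\sigma(c(z),z)=R$ whenever $c(z)$ exists. Set all other entries to zero, and let $\mu$ be the indicator of $Q\cup a(Q)$. This triple is admissible. By (3) and $f\ge\tilde p$,
$$
\langle f,v\rangle=R\sum_{z:\,c(z)\text{ exists}}f(c(z))-\overline p_Q(\mathcal X)\ge R\,\underline p_Q(\mathcal X)-\overline p_Q(\mathcal X)\ge0.
$$
By (S), $\kappa_2(R)\le2n$. $\blacksquare$

### B.3 The value of randomness (Theorem 9)

#### B.3.1 Upper bound

Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2R^2\le R'$. By Theorems 4 and 7, it suffices to show that
$$
\kappa_2\bigl((1+\varepsilon)R^2\bigr)\le(2+1/\varepsilon)\,\kappa_1(R).
$$
Let $(\mu,\pi)$ be optimal for $\kappa_1(R)$. Put $w(y)=\sum_z\pi(y,z)\mu(z)>0$ and $\delta=\varepsilon/(1+\varepsilon)$. Then $w(\mathcal X)\le R\,\kappa_1(R)$. By Markov's inequality, the set $T_y=\{z:\mu(z)\le w(y)/\delta\}$ has $\pi(y,T_y)\ge1/(1+\varepsilon)$. Define
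$$
\sigma(y,z)=\nu(y)\,\frac{\pi(y,z)\,\mathbf 1\{z\in T_y\}}{\pi(y,T_y)}.
$$
This descent has row sums $\nu(y)$. It satisfies $\sigma\le(1+\varepsilon)R\,\pi$ entrywise, so its column sums are at most $(1+\varepsilon)R^2$. Moreover, $\pi(y,z)\le\mu(z)\le w(y)/\delta$ for $z\in T_y$, so
$$
\sigma(y,z)\le(1+\varepsilon)R^2\cdot\frac{w(y)}{R\delta}.
$$
Thus $(\mu+w/(R\delta),\pi,\sigma)$ is feasible at ratio $(1+\varepsilon)R^2$. Its cost is at most $(1+1/\delta)\kappa_1(R)=(2+1/\varepsilon)\kappa_1(R)$. $\blacksquare$

#### B.3.2 Lower bound

Consider the layered order, and let $N_j=b_0+\dots+b_j$. For $j\ge1$ we have $b_{j+1}\ge Rb_j-1\ge b_j+1$. Hence $b_j\to\infty$, $b_{j+1}/b_j\to R$ and $N_{j+1}/N_j\to R$. In particular, $J=\Theta(\log N)$.

A randomized algorithm can query all of $A_0$ and one uniform point from each of $A_1,\dots,A_{J-1}$. If $m_j$ is the mean of $\tilde p$ on $A_j$, then
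$$
\mathbb E\,\overline p_Q(\mathcal X)\le(b_0+b_1)m_0+\sum_{j=1}^{J-1}b_{j+1}m_j\le R\sum_{j=0}^Jb_jm_j=R\,\tilde p(\mathcal X).
$$
So $\mathrm{Rand}(R)=O(\log N)$. Corollary 5 gives a lower bound $\Omega(\log N)$ at every fixed ratio, because the layer $A_j$ contributes $b_j/(N_{j-1}+1)\to R-1$ to the sum.

Now let a deterministic algorithm of ratio $R'$ query a set $Q$ of size $n$ on the indicator of $\mathcal X\setminus A_J$. Apply (4) with
$$
D_-=A_0\cup\dots\cup A_{J-2}\cup(Q\cap A_{J-1}),\qquad D_+=\mathcal X\setminus(Q\cap A_J).
$$
This gives $N-n\le R'(N_{J-2}+n)$, and therefore
$$
n\ge\frac{1-R'/R^2-o(1)}{1+R'}\,N.\qquad\blacksquare
$$

## Appendix C. Details for the Boolean cube

We prove Theorem 10 by showing that $\mathrm{Rand}(R)$ and $\mathrm{Det}(R^2)$ both equal $2^de^{-(1+o(1))\Lambda}$, where $\Lambda=\Lambda(R)$. Put
$$
t_*=\Bigl(\frac{d^2\log R\,\log d}{24}\Bigr)^{1/3}=d^{2/3+o(1)},\qquad k_*=\frac{d\log R}{4t_*}=d^{1/3+o(1)}.
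$$
These satisfy
$$
\frac{4k_*t_*}{d}=\log R,\qquad \frac{2t_*^2}{d}=\frac\Lambda3,\qquad k_*\log d=\Lambda.\tag{12}
$$
Throughout, $d$ is large and all error terms are uniform over the levels.

### C.1 Upper bound

We construct a one-step solution whose step length depends on the level. Level-dependent step lengths also appear in the learning algorithm of Rubinfeld and Vasilyan (2020). For $0\le j\le d$, let
$$
t_j=(d/2-j)_+,\qquad k_j=k_*(2-t_j/t_*)_+.
$$
Note that $k_jt_j\le k_*t_*$. Given a set $x$ of size $j$, round $k_j$ to an adjacent integer without bias, and delete that many uniformly chosen elements of $x$. Let $\pi(x,\cdot)$ be the law of the result. This is well defined because $k_j>0$ implies $j>d/2-2t_*$. The result has size $m$ with probability
$$
w_{jm}=(1-|j-k_j-m|)_+.
$$

**The load.** By symmetry, a set $y$ of size $m$ has
$$
\nu(y)=\sum_jw_{jm}\binom dj\Big/\binom dm.
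$$
The numbers $j-k_j$ increase with gaps of at least $1-\gamma$, where $\gamma=k_*/t_*=o(1)$. The nearest ones on the two sides of $m$ together contribute at most $1+\gamma$ to $\sum_jw_{jm}$. The next one on each side contributes at most $\gamma$, and the others contribute nothing. Hence $\sum_jw_{jm}\le1+3\gamma$.

Suppose $w_{jm}>0$, so that $m\le j$. If $j=m$ or $m\ge d/2$, then $\binom dj\le\binom dm$. Otherwise $t_j<2t_*$, $j-m\le k_j+1$, and $d/2-m\le t_j+k_j+1=o(d)$. In that case,
$$
\log\frac{\binom dj}{\binom dm}\le(j-m)\,\frac{d-2m}{m}\le(4+o(1))\frac{(k_j+1)(t_j+k_j+1)}{d}\le\log R+o(1),
$$
by (12) and $k_*^2+t_*=o(d)$. Thus $\nu\le R+o(1)$ everywhere.

**The cost.** For $|y|=m$, we may take $\mu(y)=\sum_{j:\,w_{jm}>0}\binom{j}{j-m}^{-1}$. Then $\mu(\mathcal X)$ is a sum of at most $2(d+1)$ terms of the form $\binom dm/\binom j{j-m}$.

Fix one such term, and put $\tau=t_j/t_*$. Since $m\le j$, Hoeffding's inequality and (12) give
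$$
\binom dm\le2^de^{-2t_j^2/d}=2^de^{-\tau^2\Lambda/3}.
$$
If $\tau\ge2$, the term is already at most $2^de^{-\Lambda}$. If $\tau<2$, then $j\ge d/3$ and $k_j-1\le j-m\le2k_*+1$, so
$$
\log\binom j{j-m}\ge(k_j-1)\log\frac{d}{3(2k_*+1)}\ge\frac23(2-\tau)\Lambda-o(\Lambda).
$$
Since
$$
\frac{\tau^2}3+\frac{2(2-\tau)}3=1+\frac{(\tau-1)^2}3\ge1,
$$
we conclude that $\mu(\mathcal X)\le2^de^{-(1-o(1))\Lambda}$.

Now run this construction with a fixed $R_0\in(1,R)$ in place of $R$, and fix $R_1\in(R_0,R)$. For large $d$ the load is at most $R_1$, so
$$
\kappa_1(R_1)\le2^de^{-(1-o(1))\Lambda(R_0)}.
$$
By Theorems 4 and 9, both $\mathrm{Rand}(R)$ and $\mathrm{Det}(R^2)$ are at most a constant multiple of $\kappa_1(R_1)$. Letting $R_0\uparrow R$ proves both upper bounds. $\blacksquare$

### C.2 Lower bound

Fix $\delta>0$. Let $m=\lfloor d/2-t_*\rfloor$ and $k=\lceil(1+\delta)k_*\rceil$, and let $\mathcal B_j$ be the family of sets of size at most $j$. By (12) and Stirling's formula,
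$$
V:=\sum_{i\le k}\binom di\le(ed/k)^k=e^{(2(1+\delta)/3+o(1))\Lambda},\qquad |\mathcal B_{m+k}|\ge\binom dm=2^de^{-(1/3+o(1))\Lambda}.\tag{13}
$$
For $0\le i\le m$,
$$
\binom d{i+k}\Big/\binom di\ge g:=\Bigl(\frac{d-m-k}{m+k}\Bigr)^k=R^{1+\delta+o(1)}.
$$
Consequently $|\mathcal B_{m+k}|\ge g|\mathcal B_m|\ge g^2|\mathcal B_{m-k}|$.

For randomized algorithms, apply (6) with $T=\mathcal B_{m+k}$ and $D=\mathcal B_m$. A set outside $\mathcal B_m$ has at most $V$ supersets in $T$, so
$$
\mathrm{Rand}(R)\ge\kappa_1(R)\ge(1-R/g)\,\frac{|\mathcal B_{m+k}|}{V}.
$$

For deterministic algorithms we use a threshold function as the fooling input, as Hinrichs et al. (2010) do for integration, but with the threshold moved to level $m$. Suppose an algorithm of ratio $R^2$ queries a set $Q$ of size $n$ on the indicator of $\mathcal B_m$. Apply (4) with
$$
D_-=\mathcal B_{m-k}\cup{\downarrow}(Q\cap\mathcal B_m),\qquad D_+=\mathcal B_{m+k}\setminus{\uparrow}(Q\setminus\mathcal B_m).
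$$
Each query adds at most $V$ sets to $D_-$ or removes at most $V$ sets from $D_+$. Hence $|\mathcal B_{m+k}|-nV\le R^2(|\mathcal B_{m-k}|+nV)$, which gives
$$
\mathrm{Det}(R^2)\ge\frac{1-R^2/g^2}{1+R^2}\cdot\frac{|\mathcal B_{m+k}|}{V}.
$$

In both bounds the prefactor tends to a positive constant. By (13), both complexities are at least $2^de^{-(1+2\delta/3+o(1))\Lambda}$. Letting $\delta\downarrow0$ completes the proof. $\blacksquare$
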